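# A Short Proof of the Policy Regret Bound for Online Markov Decision Processes with a Strategic Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Online Markov Decision Processes (OMDPs) whose losses are selected by a no-regret adversary with $L$ pure strategies. Dinh, Mguni, Tran-Thanh, Wang and Yang showed that MDP-Online Oracle Expert (MDP-OOE) has policy regret $\mathcal O(\sqrt{T\log L}+\tau^2\sqrt{Tk\log k})$, where $\tau$ is the mixing time and $k$ is the number of time windows. For MDP-Expert (MDP-E) they obtained $\mathcal O(\sqrt{T\log L}+\tau^2\sqrt{T\log|A|})$. We derive both bounds at once from one identity and one recursion. The proof uses neither the minimax theorem nor the usual lemma that the state distribution tracks the stationary distribution of the current policy. The same identity gives a short proof of their last-round convergence theorem, under a positivity condition that they impose in a lemma and that cannot be dropped.

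## 1 Introduction

Reinforcement learning becomes harder when the losses change over time, and harder still when they change in response to the learner. OMDPs (Even-Dar, Kakade, and Mansour 2009) model the first difficulty. For the second, the natural performance measure is policy regret (Arora, Dekel, and Tewari 2012), which charges each fixed policy the losses that it would itself have provoked. Sublinear policy regret is impossible in general. Dinh et al. (2023) proved that it is attainable when the adversary is a no-regret learner.

Their proof passes through several intermediate quantities. The agent's actual loss is replaced by the stationary loss of its current policy, which is then compared with the value of the game. The same two steps are taken for the fixed policy. The hardest step is imported from Even-Dar, Kakade, and Mansour (2009). It is a *tracking lemma*, stating that the state distribution stays close to a moving stationary distribution, and it is applied afresh after each restart of the algorithm.

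In this paper we compare the state distribution only with *itself one round later*. The Bellman equation writes the agent's actual regret in a round as an average of local regrets, plus a term controlled by this one-step drift. The total drift satisfies a single linear inequality, in which a restart counts as one more change of policy.

Our contributions are as follows, with theorem numbers taken from the arXiv version of Dinh et al. (2023).

- We give one short proof of their main policy regret bounds, for MDP-OOE (their Theorem 10) and MDP-E (their Theorem 6). The algorithms and rates are unchanged, and the constants are explicit.
- The proof is self-contained. Even the two required properties of Multiplicative Weights Update (MWU) are derived here, both from one inequality.
- As a by-product, we obtain a short proof of last-round convergence to a Nash equilibrium (NE), their Theorem 12.

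## 2 Related Work

**Table 1: The ingredients of the two proofs of the policy regret bound.**

| Step | Dinh et al. (2023) | This paper |
|---|---|---|
| Size of $Q$ | Even-Dar et al., Lemma 3.3 | One line of Lemma 1 |
| Local to global regret | Performance difference formula | Identity (4) |
| Agent's actual loss | Even-Dar et al., Lemma 5.2, in each window | The same use of (4), with Lemma 2 |
| Fixed policy's actual loss | Neu et al., Lemma 1 | Special case of the previous row |
| Adversary's reaction | Two comparisons with the minimax value | Assumption 1 at the average loss |
| Regret and stability of MWU | A cited bound and a first-order approximation | Inequality (7) |

For oblivious adversaries, the standard analysis splits the regret into a stationary part and two transient parts (Even-Dar, Kakade, and Mansour 2009; Neu et al. 2014; Dick, György, and Szepesvári 2014). Guan, Raginsky, and Willett (2013) unify such analyses through Poisson inequalities, while retaining a separate stationarization error. Closest to our treatment of the dynamics are Zhao, Li, and Zhou (2022), who bound the transient parts by the total movement of the policies. Our Lemmas 1 and 2 yield an estimate of that kind. Unlike these works, we never estimate a distance to a stationary distribution or between two of them.

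The two special cases of our identity are classical. One is the performance difference formula (Kakade and Langford 2002; Even-Dar, Kakade, and Mansour 2009). The other is the Poisson equation, used in regret analysis by Jaksch, Ortner, and Auer (2010), among others. Our simplification comes from keeping the two together and summing the drift directly. For MWU with decreasing step sizes we use a known concavity argument (Cesa-Bianchi and Lugosi 2006, Section 2.3; Chernov 2010).

On the game-theoretic side, Arora et al. (2018) relate external regret to policy regret in repeated games. The time windows of MDP-OOE come from Online Double Oracle (Dinh et al. 2021b). Our last-round argument streamlines the relative entropy method of Freund and Schapire (1999) and Dinh et al. (2021a, 2023). What we add to it is Lemma 3.

## 3 Problem Formulation & Preliminaries

An OMDP has finite sets $S$ of states and $A$ of actions, a transition model $P$, and an initial state distribution $\nu_1$. A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ over actions to each state, and induces a transition matrix $P(\pi)$. We write $(\nu\otimes\pi)(s,a)=\nu(s)\pi(a|s)$. Let $\Delta_L$ be the convex hull of the adversary's loss vectors $l^1,\dots,l^L\in[0,1]^{S\times A}$.

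In round $t$, the agent selects $\pi_t$ from the past losses, and the adversary selects $l_t\in\Delta_L$ from the past policies. We condition on any internal randomness of the players. The state distributions then satisfy $\nu_{t+1}=\nu_tP(\pi_t)$. Let $l_t^\pi$ and $\nu_t^\pi$ be the losses and state distributions that arise if the agent plays $\pi$ throughout. The policy regret is

$$R_T(\pi)=\sum_{t=1}^T\langle l_t,\nu_t\otimes\pi_t\rangle-\sum_{t=1}^T\langle l_t^\pi,\nu_t^\pi\otimes\pi\rangle .$$

We use the norm $\|x\|=\frac12\|x\|_1$ and the span $\operatorname{sp}(f)=\max f-\min f$. Any two distributions satisfy $\|p-q\|\le1$ and $|\langle p-q,f\rangle|\le\|p-q\|\operatorname{sp}(f)$. The stationary state-action distribution of $\pi$ is $d_\pi$, and its state marginal is $d_\pi(s)$.

**Assumption 1 (Strategic adversary).** For every policy $\pi$ and every $l\in\Delta_L$,
$$\sum_{t=1}^T\langle l-l_t^\pi,d_\pi\rangle\le B_T .$$

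Dinh et al. (2023) assume this regret bound with $B_T=\sqrt{T\log(L)/2}$ against all sequences of policies. We need it only against constant sequences.

**Assumption 2 (Mixing time).** With $\rho=e^{-1/\tau}$, every policy $\pi$ and all state distributions $\nu,\nu'$ satisfy
$$\|\nu P(\pi)-\nu'P(\pi)\|\le\rho\|\nu-\nu'\| .$$

We follow the usual convention $\tau\ge1$, which also underlies the bound $Q\le3\tau$ in the original proof. Since $1/(1-\rho)\le1+\tau\le2\tau$, for $b\ge0$ we have
$$x\le b+\rho x\quad\Longrightarrow\quad x\le2\tau b. \tag{1}$$

Assumption 2 makes $d_\pi$ unique. It also ensures that, with $\eta=\langle l,d_\pi\rangle$, the series
$$Q_{\pi,l}(s,a)=\sum_{j\ge1}\mathbb E\big[l(s_j,a_j)-\eta\mid s_1=s,\ a_1=a,\ \pi\big]$$
converges. Put $V_{\pi,l}(s)=\sum_a\pi(a|s)Q_{\pi,l}(s,a)$. Separating the first term of the series gives the Bellman equation
$$l(s,a)-\eta=Q_{\pi,l}(s,a)-\sum_{s'}P(s'|s,a)V_{\pi,l}(s'). \tag{2}$$

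Both MDP-E and MDP-OOE run an expert algorithm in each state. As in the original analysis, only two of its properties matter.

**Definition 1 (Regular expert algorithm).** An expert algorithm is *$C$-regular* if, for any number $n$ of experts and any feedback vectors $g_1,g_2,\dots$ of span at most $1$, its distributions $p_1,p_2,\dots$ satisfy
$$\sum_{j=1}^m\big(\langle p_j,g_j\rangle-g_j(a)\big)\le C\sqrt{m\log n},\qquad \|p_{j+1}-p_j\|\le C\sqrt{\frac{\log n}{j}} \tag{3}$$
for all $m$, all $j$ and every expert $a$.

**Proposition 1.** *Let $c\ge1$ and $\mu_j=c\sqrt{\log(n)/j}$. Then MWU, given by $p_j(a)\propto\exp\big(-\mu_j\sum_{i<j}g_i(a)\big)$, is $3c$-regular.*

(The proof is in Appendix A.1.)

The choice $c=\sqrt8$ gives the forecaster whose regret bound Dinh et al. (2023) invoke for MDP-OOE. Appendix A.1 also covers the constant step size that they use for MDP-E.

## 4 Changing Policies in OMDPs

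The first lemma compares the actual loss of one policy, from an arbitrary state distribution, with the stationary loss of another. Where needed, we regard $V$ as a function of $(s,a)$ that ignores $a$.

**Lemma 1.** *Let $\pi,\sigma$ be policies, $\nu$ a state distribution and $l\in[0,1]^{S\times A}$. Write $Q=Q_{\pi,l}$ and $V=V_{\pi,l}$. Then*
$$\langle l,\nu\otimes\pi-d_\sigma\rangle=\langle d_\sigma,V-Q\rangle+\langle\nu-\nu P(\pi),V\rangle. \tag{4}$$
*Moreover, $\operatorname{sp}(V)\le2\tau$ and $\operatorname{sp}(Q)\le3\tau$.*

*Proof.* Averaging (2) under $\nu\otimes\pi$ and under the stationary distribution $d_\sigma$ gives
$$\langle l,\nu\otimes\pi\rangle-\eta=\langle\nu-\nu P(\pi),V\rangle,\qquad\langle l,d_\sigma\rangle-\eta=\langle d_\sigma,Q-V\rangle .$$
Their difference is (4).

Taking $\nu$ to be a point mass shows that $V(s)=\sum_a\pi(a|s)l(s,a)-\eta+(P(\pi)V)(s)$. Any two rows of $P(\pi)$ are within distance $\rho$, so $\operatorname{sp}(V)\le1+\rho\operatorname{sp}(V)$. Now (1) gives $\operatorname{sp}(V)\le2\tau$, and (2) gives $\operatorname{sp}(Q)\le1+2\tau\le3\tau$. ∎

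Along a run of the agent, the last term of (4) is at most $2\tau\|\nu_{t+1}-\nu_t\|$ in absolute value. The second lemma sums this drift.

**Lemma 2.** *For any policies $\pi_1,\dots,\pi_T$, let $\delta_t=\max_s\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|$. Then*
$$D:=\sum_{t=1}^T\|\nu_{t+1}-\nu_t\|\le2\tau\Big(1+\sum_{t<T}\delta_t\Big).$$

*Proof.* For $t<T$,
$$\nu_{t+2}-\nu_{t+1}=(\nu_{t+1}-\nu_t)P(\pi_t)+\nu_{t+1}\big(P(\pi_{t+1})-P(\pi_t)\big).$$
The right side has norm at most $\rho\|\nu_{t+1}-\nu_t\|+\delta_t$. Summing and adding $\|\nu_2-\nu_1\|\le1$ gives $D\le1+\sum_{t<T}\delta_t+\rho D$. Apply (1). ∎

## 5 MDP-E and MDP-OOE against a Strategic Adversary

The two algorithms differ only in their initialisation, so we state them together.

> **Algorithm 1: MDP-E and MDP-OOE**
>
> **Initialise** a set $A^s$ in each state: all of $A$ for MDP-E, and a single action for MDP-OOE. In each round $t$:
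>
> 1. Play $\pi_t$, where $\pi_t(\cdot|s)$ is the output of the expert algorithm on $A^s$.
> 2. Observe $l_t$. Give the feedback $Q_{\pi_t,l_t}(s,\cdot)/(3\tau)$ to the expert algorithm of each state $s$.
> 3. Compute a deterministic best response $\sigma$, which minimises $\sum_j\langle l_j,d_\sigma\rangle$ over all policies. The sum runs over the rounds so far in the current time window.
> 4. If $\sigma(s)\notin A^s$ for some $s$, add one new action to every set, choosing $\sigma(s)$ wherever it is missing. Then restart the expert algorithms and open a new window in round $t+1$.

MDP-E has a single window. MDP-OOE has $|A^s|=i$ in its $i$-th window. By Lemma 1, the feedback always has span at most $1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with a $C$-regular expert algorithm. Suppose that the first $T$ rounds fall into $k$ windows, during which $|A^s|\le n$ for all $s$. Then every policy $\pi$ satisfies*
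$$R_T(\pi)\le B_T+11C\tau^2\sqrt{Tk\log n}+9\tau^2k .$$

*Proof.* Let $T_1,\dots,T_k$ be the windows, the last one cut off at $T$. By Cauchy–Schwarz,
$$E:=C\sum_{i=1}^k\sqrt{|T_i|\log n}\le C\sqrt{Tk\log n}.$$
We compare both sums in $R_T(\pi)$ with $T\langle\bar l,d_\pi\rangle$, where $\bar l=\frac1T\sum_{t\le T}l_t\in\Delta_L$.

*The agent.* Let $\sigma_i$ be the best response computed in the penultimate round of $T_i$. It caused no restart, so its actions lie in the sets $A^s$ of that window. If $|T_i|=1$, let $\sigma_i$ be any deterministic policy with actions in those sets. In both cases $\sigma_i$ is optimal for the window without its last round, so
$$\sum_{t\in T_i}\langle l_t,d_{\sigma_i}\rangle\le1+\sum_{t\in T_i}\langle l_t,d_\pi\rangle .$$

For $t\in T_i$, apply (4) to $\langle l_t,\nu_t\otimes\pi_t-d_{\sigma_i}\rangle$ and sum each of its two terms.

- Over $T_i$, the first term sums to $3\tau$ times an average, over $s\sim d_{\sigma_i}$, of the regret of the expert algorithm in state $s$ against the action $\sigma_i(s)$. By (3), its total over all windows is at most $3\tau E$.
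- Each of the $k-1$ restarts has $\delta_t\le1$. The other $\delta_t$ sum to at most $2E$, by (3) and $\sum_{j\le m}j^{-1/2}\le2\sqrt m$. By Lemma 2, the second term totals at most $4\tau^2(k+2E)$.

Hence
$$\sum_{t=1}^T\langle l_t,\nu_t\otimes\pi_t\rangle\le T\langle\bar l,d_\pi\rangle+k+3\tau E+4\tau^2(k+2E). \tag{5}$$

*The fixed policy.* Apply (4) to $\langle l_t^\pi,\nu_t^\pi\otimes\pi-d_\pi\rangle$. The first term is zero by the definition of $V$, and Lemma 2 applies with every $\delta_t=0$. Together with Assumption 1 at $l=\bar l$, this gives
$$\sum_{t=1}^T\langle l_t^\pi,\nu_t^\pi\otimes\pi\rangle\ge\sum_{t=1}^T\langle l_t^\pi,d_\pi\rangle-4\tau^2\ge T\langle\bar l,d_\pi\rangle-B_T-4\tau^2. \tag{6}$$

Subtracting (6) from (5) yields $R_T(\pi)\le B_T+11\tau^2E+9\tau^2k$. ∎

Since $k\le T$, the term $9\tau^2k$ is absorbed by the preceding one whenever $n\ge2$. For $n=1$ it does not depend on $T$, and the original $\mathcal O$-notation also suppresses a term independent of $T$. With MWU and $B_T=\sqrt{T\log(L)/2}$, we therefore recover both bounds:

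- **MDP-OOE** ($n=k$): $\ R_T(\pi)=\mathcal O\big(\sqrt{T\log L}+\tau^2\sqrt{Tk\log k}\big)$.
- **MDP-E** ($k=1$, $n=|A|$): $\ R_T(\pi)=\mathcal O\big(\sqrt{T\log L}+\tau^2\sqrt{T\log|A|}\big)$.

As in the original theorem, $k$ counts windows. Its link to the support size of a NE is an empirical finding of Dinh et al. (2021b), and neither proof uses it.

**Remark 1.** Suppose step 3 returns only an $\epsilon$-best response to the window's average loss. Then the inequality for $\sigma_i$ gains a term $\epsilon|T_i|$, and Theorem 1 holds with an additional $\epsilon T$.

## 6 Last-Round Convergence of LRC-OMDP

Identity (4) also serves an agent that knows its equilibrium policy and wants play to converge. Let $v$ be the value of the game. Let $\pi^*$ be an equilibrium policy, so that $\langle l,d_{\pi^*}\rangle\le v$ for all $l\in\Delta_L$. The gap
$$G(l)=v-\min_\sigma\langle l,d_\sigma\rangle$$
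is continuous and nonnegative on $\Delta_L$. Its zeros are the adversary's equilibrium strategies, which exist by the minimax theorem.

> **Algorithm 2: LRC-OMDP**, with parameter $\beta\ge1$
>
> 1. In an odd round $t$, play $\pi^*$.
> 2. In an even round $t$, choose $\hat\pi_t(s)\in\arg\min_aQ_{\pi^*,l_{t-1}}(s,a)$ for each $s$. Set $\alpha_t=(v-\langle l_{t-1},d_{\hat\pi_t}\rangle)/\beta$, and play the policy with $d_{\pi_t}=(1-\alpha_t)d_{\pi^*}+\alpha_td_{\hat\pi_t}$.

Dinh et al. (2023) take $\beta=1$ against MWU. We follow their Lemma 5 on two points. First, the greedy step uses the last observed loss, although their pseudocode prints $l_t$. Second, we assume that $d_\pi(s)>0$ for every policy and state. Their theorem does not repeat this condition, but it fails without it (Appendix A.4).

Let $\kappa>0$ be the smallest $d_\pi(s)$ over all states and deterministic policies. One greedy step then recovers a fixed fraction of the gap.

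**Lemma 3.** *For every even $t$, we have $\kappa G(l_{t-1})\le\beta\alpha_t\le G(l_{t-1})$. In particular, $\alpha_t\in[0,1]$.*

(The proof is in Appendix A.2.)

The loss of the greedy policy can jump when $l$ varies. Lemma 3 lets us take limits in the continuous function $G$ instead.

**Theorem 2.** *Assume that $d_\pi(s)>0$ for all $\pi$ and $s$. Let the adversary play $l_t=\sum_ix_t(i)l^i$, where $x_1$ is uniform and*
$$x_{t+1}(i)\propto x_t(i)\exp\big(\mu_t\langle l^i,d_{\pi_t}\rangle\big).$$
*Let $\mu_t>0$ be non-increasing, with $\sum_t\mu_t=\infty$ and $\mu_{t'}\le1/3$ for some $t'$. Under Algorithm 2, $l_t$ converges to an equilibrium strategy of the adversary and $\pi_t\to\pi^*$.*

(The proof is in Appendix A.3.)

## 7 Conclusion

We have derived the policy regret bounds of MDP-OOE and MDP-E from the Bellman equation and one bound on the total drift of the state distribution. The same two lemmas handle the learning agent, its restarts and the fixed comparator, and the adversary's guarantee is used only once. The identity also supplies the estimate that carries last-round convergence from matrix games to OMDPs.

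## References

Arora, R.; Dekel, O.; and Tewari, A. 2012. Online bandit learning against an adaptive adversary: from regret to policy regret. arXiv:1206.6400.

Arora, R.; Dinitz, M.; Marinov, T. V.; and Mohri, M. 2018. Policy regret in repeated games. In *NeurIPS*. arXiv:1811.04127.

Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chernov, A. 2010. On Theorem 2.3 in "Prediction, Learning, and Games" by Cesa-Bianchi and Lugosi. arXiv:1011.5668.

Dick, T.; György, A.; and Szepesvári, C. 2014. Online learning in Markov decision processes with changing cost sequences. In *ICML*, 512–520.

Dinh, L. C.; Mguni, D. H.; Tran-Thanh, L.; Wang, J.; and Yang, Y. 2023. Online Markov decision processes with non-oblivious strategic adversary. *Autonomous Agents and Multi-Agent Systems*. arXiv:2110.03604.

Dinh, L. C.; Nguyen, T.-D.; Zemkoho, A. B.; and Tran-Thanh, L. 2021a. Last round convergence and no-dynamic regret in asymmetric repeated games. In *ALT*, 553–577.

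Dinh, L. C.; Yang, Y.; et al. 2021b. Online Double Oracle. arXiv:2103.07780.

Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2009. Online Markov decision processes. *Mathematics of Operations Research*, 34(3): 726–736.

Freund, Y.; and Schapire, R. E. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29: 79–103.

Guan, P.; Raginsky, M.; and Willett, R. 2013. Relax but stay in control: from value to algorithms for online Markov decision processes. arXiv:1310.7300.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11: 1563–1600.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Neu, G.; György, A.; Szepesvári, C.; and Antos, A. 2014. Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 59(3): 676–691.

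Zhao, P.; Li, L.-F.; and Zhou, Z.-H. 2022. Dynamic regret of online Markov decision processes. In *ICML*. arXiv:2208.12483.

## A Appendix

### A.1 Proof of Proposition 1

The case $n=1$ is trivial. Adding a constant to $g_j$ changes nothing, so assume $g_j\in[0,1]^n$. With $\lambda=\mu_{j+1}/\mu_j\le1$ and a normaliser $Z$,
$$p_{j+1}(a)=\big(p_j(a)e^{-\mu_jg_j(a)}\big)^\lambda/Z .$$
The concavity of $x^\lambda$ and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$Z\le n^{1-\lambda}\Big(\sum_ap_j(a)e^{-\mu_jg_j(a)}\Big)^\lambda\le n^{1-\lambda}\exp\Big(\mu_{j+1}\big(\mu_j/2-\langle p_j,g_j\rangle\big)\Big).$$
Also $(1-\lambda)\log(n)/\mu_{j+1}=(\sqrt{j+1}-\sqrt j)\sqrt{\log n}/c\le\mu_j/2$. Therefore
$$\frac{\log p_{j+1}(a)}{\mu_{j+1}}-\frac{\log p_j(a)}{\mu_j}\ge\langle p_j,g_j\rangle-g_j(a)-\mu_j. \tag{7}$$

Summing (7) bounds the regret by $\log(n)/\mu_1+\sum_{j\le m}\mu_j\le3c\sqrt{m\log n}$.

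If $\mu_j\le1$, the right side of (7) is at least $-2$. Then $p_{j+1}(a)\ge p_j(a)^\lambda e^{-2\mu_{j+1}}\ge(1-2\mu_j)p_j(a)$ for all $a$, so $\|p_{j+1}-p_j\|\le2\mu_j$. If $\mu_j>1$, this last bound is trivial. ∎

For the constant step size $\mu_j=c\sqrt{\log(n)/T}$, the same proof applies with $\lambda=1$. It gives (3) for $m=T$ and $j\le T$, which is all that Theorem 1 uses for MDP-E.

### A.2 Proof of Lemma 3

The upper bound follows from the definition of $G$. For the lower bound, write $l=l_{t-1}$, $Q=Q_{\pi^*,l}$ and $V=V_{\pi^*,l}$, and put
$$b(s)=\big(v-\langle l,d_{\pi^*}\rangle\big)+\big(V(s)-\min_aQ(s,a)\big)\ge0 .$$
Apply (4) with $\pi=\pi^*$ and $\nu$ its stationary state distribution. The last term vanishes, so every policy $\sigma$ satisfies
$$v-\langle l,d_\sigma\rangle\le\sum_sd_\sigma(s)b(s),$$
with equality for $\sigma=\hat\pi_t$. Hence $\beta\alpha_t\ge\kappa\max_sb(s)\ge\kappa G(l)$. ∎

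### A.3 Proof of Theorem 2

Define
$$u_t(i)=\langle l^i,d_{\pi_t}\rangle-v,\qquad w_t(i)=\exp\Big(\sum_{j<t}\mu_ju_j(i)\Big),\qquad W_t=\sum_iw_t(i),$$
so that $x_t=w_t/W_t$. Call a distribution $y$ *optimal* if $G(\sum_iy(i)l^i)=0$. For optimal $y$ we have $\langle y,u_t\rangle\ge0$, so $\langle y,\log w_t\rangle$ starts at $0$ and never decreases. Since an optimal $y$ exists, $W_t\ge1$.

Let $t\ge t'$ be odd. Write $\mu=\mu_{t+1}$, $\alpha=\alpha_{t+1}$ and $h(i)=\langle l^i,d_{\hat\pi_{t+1}}\rangle-v\in[-1,1]$. Then $u_t\le0$, $u_{t+1}\le\alpha h$ and $\langle x_t,h\rangle=-\beta\alpha\le-\alpha$. Thus $W_{t+1}\le W_t$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we also get
$$W_{t+2}\le W_t\sum_ix_t(i)e^{\mu\alpha h(i)}\le W_t(1-\mu\alpha^2+\mu^2\alpha^2)\le W_t-\tfrac23\mu\alpha^2 .$$

It follows that $\sum_{t\text{ even}}\mu_t\alpha_t^2<\infty$. On the other hand, $\sum_{t\text{ even}}\mu_t=\infty$ because the step sizes are non-increasing. By compactness, there is a subsequence of odd rounds along which $\alpha_{t+1}\to0$ and $x_t$ tends to some $y$. By Lemma 3 and the continuity of $G$, this $y$ is optimal.

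For odd $t\ge t'$ and all $j\ge t$, we have shown that $W_j\le W_t$ and $\langle y,\log w_j\rangle\ge\langle y,\log w_t\rangle$. The relative entropy therefore satisfies
$$\operatorname{RE}(y\|x_j)\le\operatorname{RE}(y\|x_t).$$
The right side tends to $0$ along the subsequence. By Pinsker's inequality, the whole sequence $x_j$ converges to $y$.

Finally, Lemma 3 gives $\alpha_t\le G(l_{t-1})\to0$ for even $t$. Hence $d_{\pi_t}\to d_{\pi^*}$, and by positivity $\pi_t(a|s)=d_{\pi_t}(s,a)/d_{\pi_t}(s)\to\pi^*(a|s)$. ∎

### A.4 The Positivity Condition in Theorem 2

Take states $\{1,2\}$ and actions $\{a,b\}$. Action $b$ in state $1$ leads to each state with probability $1/2$. Every other state-action pair leads to state $1$. Assumption 2 holds with $\tau=2$.

Let $l^1$ and $l^2$ both equal $1/2$ in state $1$ and $1$ at $(2,a)$. Let $l^1(2,b)=0$ and $l^2(2,b)=1/2$. Then $v=1/2$, the policy $\pi^*\equiv a$ is an equilibrium policy, and $l^2$ is the adversary's only equilibrium strategy.

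For every $l\in\Delta_L$ we have $Q_{\pi^*,l}(1,a)=0<1/4=Q_{\pi^*,l}(1,b)$. So the greedy policy never leaves state $1$, and $d_{\pi_t}=d_{\pi^*}$ in every round. Both pure strategies of the adversary always earn $1/2$. Hence $l_t=(l^1+l^2)/2$ for all $t$, which is not an equilibrium strategy.
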